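# NECESSARY AND SUFFICIENT CONDITIONS ON NONDEGENERATE WEIGHTS FOR A SELF-ADAPTIVE SUBGRADIENT EXTRAGRADIENT ALGORITHM TO CONVERGE IN ALL 2-UNIFORMLY CONVEX, UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Ogbuisi's Halpern-type subgradient extragradient algorithm, which seeks a common solution of a monotone Lipschitz variational inequality and countably many fixed point problems for relatively nonexpansive mappings in a 2-uniformly convex, uniformly smooth Banach space. We call the weights nondegenerate if the weight of the current point and the total weight of the mappings stay away from zero. Among such weights, we characterize those that give strong convergence to the generalized projection of the anchor for every solvable problem of this kind. The criterion consists of Halpern's two conditions and an explicit gap condition on the weights of each mapping. Whenever it fails, the algorithm fails in every $L_p[0,1]$, $1<p<2$, for a family of at most two distinct continuous mappings. When all mappings but one have weights bounded away from zero, we also find the exact criterion in Hilbert spaces and in $\ell_p$, $1<p<2$, and show that it is strictly weaker.

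*Key words and phrases:* Subgradient extragradient algorithm; Halpern iteration; Relatively nonexpansive mapping; Variational inequality; Duality mapping.

2020 *Mathematics Subject Classification.* 47H05, 47H09, 47J20, 47J25.

## 1. INTRODUCTION

Let $E$ be a real Banach space with dual $E^*$. It is *2-uniformly convex* if its modulus of convexity is bounded below by a positive multiple of $\epsilon^2$, and *uniformly smooth* if its norm is uniformly Fréchet differentiable on the unit sphere. Hilbert spaces, $\ell_p$ and $L_p[0,1]$, $1<p\le2$, have both properties. We write $J$ for the normalized duality mapping and put $J_px=\|x\|^{p-2}Jx$, $J_p0=0$.

Given a nonempty closed convex set $C\subset E$ and $A:E\to E^*$, the variational inequality problem asks for a point of
$$VI(C,A)=\{x\in C:\langle y-x,Ax\rangle\ge0\ \text{ for all }y\in C\}.$$
Korpelevich's extragradient method [12] uses two projections onto $C$ per iteration. Censor, Gibali and Reich [5] replaced the second by a projection onto a half-space. Strongly convergent versions with Halpern's anchor [8] were given by Kraikaew and Saejung [13] in Hilbert spaces and by Liu [14] in Banach spaces.

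Ogbuisi [20] added the step size rule of Yang and Liu [25] and a countable family of relatively nonexpansive mappings $T_j$. In his algorithm, a subgradient extragradient step $x_n\mapsto z_n$ is followed by
$$Jx_{n+1}=\alpha_nJv+\beta_nJz_n+\sum_{j=1}^\infty\gamma_{n,j}JT_jz_n .\tag{1.1}$$
Theorem 3.4 of [20] asserts strong convergence to a common solution when the weights are positive with sum one, $\beta_n$ and $\sum_j\gamma_{n,j}$ stay in a compact subset of $(0,1)$, and
$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty.\tag{H}$$

That statement needs a further hypothesis. Take $E=C=\mathbb R$, $A=0$, $v=1$, $T_1=0$ and $T_j=I$ for $j\ge2$. With $\alpha_n=1/(4n+4)$, $\gamma_{n,1}=2^{-n-2}$ and $\gamma_{n,j}=2^{-j-1}$ for $j\ge2$, the iterates tend to $1$, while the only common solution is $0$.

The familiar remedy is to require $\liminf_n\gamma_{n,j}>0$ for every $j$. This places (1.1) within the approach of Nilsrakoo and Saejung [19] and of Aoyama, Kimura and Kohsaka [3], but it requires an unbounded number of mapping evaluations per iteration. Related work treats pseudomonotone operators with a finite family [11], multivalued mappings [1], and string averaging with fixed weights [6]. Sparse activation of a countable family is known for outer approximation methods, with bounded waiting times [7], with random indices [15], or with each index visited infinitely often [23]. These results give sufficient conditions. We ask: *exactly which weights make (1.1) converge for every problem?*

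We answer this question when $\beta_n$ and $\sum_j\gamma_{n,j}$ are bounded away from zero. No monotonicity or other regularity of the weights is assumed.

1. Convergence for every solvable problem, in every 2-uniformly convex and uniformly smooth space, is equivalent to (H) together with an explicit condition (G) on each sequence $(\gamma_{n,j})_n$ (Theorem 3.8). The main difficulty is necessity. For *every* array violating the criterion, we construct a counterexample in any prescribed $L_p[0,1]$, $1<p<2$.
2. The criterion depends on the space. If $\liminf_n\gamma_{n,j}>0$ for $j\ge2$, the exact condition on $(\gamma_{n,1})_n$ in Hilbert spaces and in $\ell_p$, $1<p<2$, is a weaker condition (N) (Theorem 3.9).

For example, in the setting of the second statement let $\alpha_n\asymp1/n$, and let $T_1$ be used with a fixed weight only at the times $\lfloor i^r\rfloor$. Convergence is then guaranteed in $\ell_p$ for every $r\ge1$, but in $L_p[0,1]$ exactly when $r<2$.

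Several ideas are borrowed. Measuring time by $\sum\alpha_n$ is standard in stochastic approximation [4]. Condition (G) is modelled on Molchanov-type capacity criteria for discreteness of spectra [17]. The counterexample uses a slowly turning weakly null curve, as in Hundal [9], and the failure of weak continuity of the duality mapping in $L_p$, which goes back to Opial [21].

## 2. PRELIMINARIES

In a smooth Banach space, put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$, following Alber [2]. Then $\phi(x,y)\ge(\|x\|-\|y\|)^2$ and
$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle.\tag{2.1}$$
If the space is strictly convex, then $\phi(x,y)>0$ for $x\ne y$.

Let $E$ now be 2-uniformly convex and uniformly smooth. It is reflexive, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets. There is $c_1>0$ such that (see [18])
$$\phi(x,y)\ge c_1\|x-y\|^2.\tag{2.2}$$
If $Jw=\sum_i\lambda_iJw_i$ is a countable convex combination and $\{w_i\}$ is bounded, averaging (2.1) gives
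$$\phi(u,w)=\sum_i\lambda_i\big[\phi(u,w_i)-\phi(w,w_i)\big].\tag{2.3}$$

The generalized projection $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ over $C$.

**Lemma 2.1** ([2, 16]). *For $x\in E$ and $y\in C$,*
$$\langle y-\Pi_Cx,Jx-J\Pi_Cx\rangle\le0,\qquad\phi(y,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(y,x).$$

A point $w$ is an *asymptotic fixed point* of $T:E\to E$ if $w_i\rightharpoonup w$ and $w_i-Tw_i\to0$ for some sequence $\{w_i\}$. The mapping $T$ is *relatively nonexpansive* if its fixed point set $F(T)$ is nonempty and contains all asymptotic fixed points, and $\phi(u,Tx)\le\phi(u,x)$ for $u\in F(T)$, $x\in E$. In that case $F(T)$ is closed and convex [16].

**Lemma 2.2** (Minty; see [10]). *If $A$ is monotone and continuous on $C$, then $VI(C,A)=\{x\in C:\langle y-x,Ay\rangle\ge0\text{ for all }y\in C\}$. This set is closed and convex.*

**Lemma 2.3** ([24]). *Let $E=L_p[0,1]$, $1<p<2$, and $q=p/(p-1)$. For $u,h\in E^*=L_q[0,1]$,*
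$$\|u+h\|^2\le\|u\|^2+2\langle J^{-1}u,h\rangle+(q-1)\|h\|^2 .$$

We write $\mathbb N=\{0,1,\dots\}$ and $t_+=\max\{t,0\}$. Intervals of indices are finite sets of consecutive integers. For a nonnegative sequence $g$ and $I\subset\mathbb N$, we put $g(I)=\sum_{n\in I}g_n$.

## 3. MAIN RESULTS

Our standing assumptions are the following.

- **A1.** $E\ne\{0\}$ is 2-uniformly convex and uniformly smooth, and $C\subset E$ is nonempty, closed and convex.
- **A2.** $A:E\to E^*$ is monotone on $C$ and $L$-Lipschitz on $E$.
- **A3.** Each $T_j:E\to E$, $j\ge1$, is relatively nonexpansive.
- **A4.** $\Omega=VI(C,A)\cap\bigcap_{j\ge1}F(T_j)\neq\emptyset$.
- **A5** (nondegenerate weights). $\alpha_n>0$, $\gamma_{n,j}\ge0$ and $\alpha_n+\beta_n+\Gamma_n=1$, where $\Gamma_n=\sum_j\gamma_{n,j}$. For some $a>0$, $\beta_n\ge a$ and $\Gamma_n\ge a$ for all $n$.

In [20], Lipschitz continuity is stated on $C$, but it is applied at the points $x_n$, which need not lie in $C$. We therefore state it on $E$. The algorithm is that of [20], unchanged.

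**Algorithm 3.1.** *Choose $x_0,v\in E$, $\tau_0>0$ and $\mu\in(0,c_1)$.*

**Step 1.** $y_n=\Pi_CJ^{-1}(Jx_n-\tau_nAx_n)$.

**Step 2.** $z_n=\Pi_{H_n}J^{-1}(Jx_n-\tau_nAy_n)$, *where*
$$H_n=\{w\in E:\langle w-y_n,Jx_n-\tau_nAx_n-Jy_n\rangle\le0\}.$$

**Step 3.** *Define $x_{n+1}$ by (1.1). Put $\tau_{n+1}=\tau_n$ if $Ax_n=Ay_n$, and otherwise*
$$\tau_{n+1}=\min\Big\{\tau_n,\frac{\mu\|x_n-y_n\|}{\|Ax_n-Ay_n\|}\Big\}.$$

The series in (1.1) converges because A3 and A4 make $\{T_jz_n\}_j$ bounded. Put $x^\dagger=\Pi_\Omega v$. We call the weights *universal for $E$* if $x_n\to x^\dagger$ for all $C,A,\{T_j\}$ satisfying A1–A4 and all $x_0,v,\tau_0,\mu$ as above.

When (H) holds, divide $\mathbb N$ into the *epochs*
$$W_k=\Big\{n:\ k\le\sum_{i<n}\alpha_i<k+1\Big\},\qquad k\in\mathbb N.$$
These are nonempty intervals, with $\alpha(W_k)\le2$, $\alpha(W_k)\to1$ and $\bar\alpha_k:=\max_{n\in W_k}\alpha_n\to0$. A set $Z\subset\mathbb N$ is *negligible* if $\alpha(Z\cap W_k)\to0$. For an integer $d\ge1$, let $I^d=\{n\in\mathbb N:\operatorname{dist}(n,I)<d\}$.

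**Definition 3.2.** Assume (H), and let $g:\mathbb N\to[0,1]$ and $K>0$. A *$K$-gap* of $g$ is a nonempty interval $I$, contained in one epoch, such that
$$\frac1d+g(I^d)\le K\alpha(I)\quad\text{for some integer }d\ge1 .$$
We consider two conditions on $g$.

- **(G)** For every $K>0$, the union of all $K$-gaps of $g$ is negligible.
- **(N)** $g(I_i)\to\infty$ whenever $I_i$ are intervals with $\min I_i\to\infty$ and $\inf_i\alpha(I_i)>0$.

Let $B_k$ be the union of the $K$-gaps in $W_k$. A minimal cover of $B_k$ by such gaps $I_i$ covers no point more than twice. With the corresponding integers $d_i$, it therefore satisfies
$$\sum_i\Big(\frac1{d_i}+g(I_i^{d_i})\Big)\le4K.\tag{3.1}$$

We say that $f:\mathbb N\to[0,1]$ has *bounded $g$-energy* if $\sup_ke(W_k)<\infty$, where
$$e_n=(f_{n+1}-f_n)^2+g_nf_n^2.\tag{3.2}$$

**Lemma 3.3.** *Assume (H).*

(i) *If $g$ satisfies (G) and $f$ has bounded $g$-energy, then $\{n:f_n=1\}$ is negligible.*

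(ii) *If $g$ satisfies (N) but not (G), there is $f$ of bounded $g$-energy for which $\{n:f_n=1\}$ is not negligible.*

*Proof.* (i) Let $e(W_k)\le M$. Consider the maximal intervals $Q$ of $\{n\in W_k:f_n>1/2\}$ on which $f$ attains the value $1$. Let $I_Q$ be the smallest interval containing $\{n\in Q:f_n=1\}$.

At most two of the intervals $Q$ contain an endpoint of $W_k$, and for these we put $d_Q=1$. For the others put $d_Q=\operatorname{dist}(I_Q,\mathbb N\setminus Q)$. Then $f$ changes by at least $1/2$ in $d_Q$ steps. By Cauchy–Schwarz, $1/d_Q\le4\sum(f_{n+1}-f_n)^2$, the sum being over the pairs $\{n,n+1\}$ that meet $Q$. These pairs lie in $W_k$ and are different for different $Q$.

In all cases $I_Q^{d_Q}\subset Q$, so
$$\sum_Q\Big(\frac1{d_Q}+g(I_Q^{d_Q})\Big)\le4M+2 .$$
The intervals $I_Q$ that are not $K$-gaps thus have total $\alpha$-mass at most $(4M+2)/K$. The rest lie in $B_k$. Let $k\to\infty$ and then $K\to\infty$.

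(ii) Choose $K$ with $\alpha(B_k)\not\to0$, and cover each $B_k$ as in (3.1). By (N), $g(W_k)\to\infty$. Hence $I_i^{d_i}\subset W_{k-1}\cup W_k\cup W_{k+1}$ for large $k$.

For the tent function $(1-\operatorname{dist}(n,I_i)/d_i)_+$, the sum of (3.2) over all $n$ is at most $2/d_i+g(I_i^{d_i})$. Let $f$ be the pointwise maximum of the tents from all large epochs. The quantity (3.2) for a maximum is at most the sum of the individual quantities. Only tents from four epochs contribute on $W_k$, so $e(W_k)\le32K$. Finally, $f=1$ on $B_k$ for all large $k$. ∎

The next lemma is essentially contained in [14, 20].

**Lemma 3.4.** *There are $c_2>0$ and $n_0$ such that, for $u\in VI(C,A)$ and $n\ge n_0$,*
$$\phi(u,z_n)\le\phi(u,x_n)-c_2\big(\|x_n-y_n\|^2+\|y_n-z_n\|^2\big).$$
*If $x_{n_i}\rightharpoonup w$ and $x_{n_i}-y_{n_i}\to0$, then $w\in VI(C,A)$.*

*Proof.* The sequence $\tau_n$ is nonincreasing and bounded below by $\min\{\tau_0,\mu/L\}$, so $\tau_n/\tau_{n+1}\to1$. Lemma 2.1 gives $C\subset H_n$. Since $\langle u-y_n,Ay_n\rangle\le0$, it also gives
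$$\phi(u,z_n)\le\phi(u,x_n)-\phi(z_n,x_n)+2\tau_n\langle y_n-z_n,Ay_n\rangle .$$
By $z_n\in H_n$, (2.1) and the step size rule,
$$2\tau_n\langle y_n-z_n,Ax_n\rangle\le\phi(z_n,x_n)-\phi(z_n,y_n)-\phi(y_n,x_n),$$
$$2\tau_n\langle y_n-z_n,Ay_n-Ax_n\rangle\le\frac{\mu\tau_n}{\tau_{n+1}}\big(\|x_n-y_n\|^2+\|y_n-z_n\|^2\big).$$
The first assertion follows from (2.2) and $\mu<c_1$.

For $y\in C$, monotonicity and Lemma 2.1 yield
$$\tau_n\langle y-y_n,Ay\rangle\ge\langle y-y_n,Jx_n-Jy_n+\tau_n(Ay_n-Ax_n)\rangle .$$
The right side tends to zero along $n_i$. Since $w\in C$, Lemma 2.2 gives the second assertion. ∎

Put
$$D_n=\|x_n-y_n\|^2+\|y_n-z_n\|^2+\|z_n-x_{n+1}\|^2+\sum_j\gamma_{n,j}\|T_jz_n-z_n\|^2 ,$$
so that $\|x_{n+1}-x_n\|^2\le3D_n$.

**Lemma 3.5.** *Assume (H). Then $\{x_n\}$ is bounded and, for each $u\in\Omega$,*
$$\sup_kD(W_k)<\infty,\qquad\sup_k\sum_{n\in W_k}|\phi(u,x_{n+1})-\phi(u,x_n)|<\infty.\tag{3.3}$$
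*Moreover, $x_n\to x^\dagger$ provided that, for every $\eta>0$, the set*
$$Z_\eta=\{n:\langle x_n-x^\dagger,Jv-Jx^\dagger\rangle\ge\eta\}$$
*is negligible.*

*Proof.* Let $n\ge n_0$. By (2.3) and A3,
$$\begin{aligned}\phi(u,x_{n+1})\le{}&\alpha_n[\phi(u,v)-\phi(x_{n+1},v)]+(1-\alpha_n)\phi(u,z_n)\\&-\beta_n\phi(x_{n+1},z_n)-\sum_j\gamma_{n,j}\phi(x_{n+1},T_jz_n).\end{aligned}$$
Lemma 3.4 gives $\phi(u,x_{n+1})\le\max\{\phi(u,v),\phi(u,x_n)\}$, which proves boundedness.

By (2.1), the bracket is at most $2\langle x_{n+1}-u,Jv-Ju\rangle$. We also have
$$\|T_jz_n-z_n\|^2\le2\|T_jz_n-x_{n+1}\|^2+2\|x_{n+1}-z_n\|^2.$$
Using (2.2), Lemma 3.4 and $\beta_n\ge a$, we obtain $c_3>0$ such that
$$\phi(u,x_{n+1})\le(1-\alpha_n)\phi(u,x_n)+2\alpha_n\langle x_{n+1}-u,Jv-Ju\rangle-c_3D_n.\tag{3.4}$$
Summation over $W_k$ gives the first bound in (3.3). The second holds because $\phi(u,x_n)$ is bounded and its positive increments are $O(\alpha_n)$.

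Suppose that every $Z_\eta$ is negligible. Since
$$\sum_{n\in W_k}\alpha_n\|x_{n+1}-x_n\|\le(6\bar\alpha_kD(W_k))^{1/2}\to0,$$
we have
$$\delta_k:=2\sum_{n\in W_k}\alpha_n\langle x_{n+1}-x^\dagger,Jv-Jx^\dagger\rangle_+\to0 .$$
Let $a_k=\phi(x^\dagger,x_{\min W_k})$. For large $k$, (3.4) gives $a_{k+1}\le e^{-\alpha(W_k)}a_k+\delta_k$, and $\phi(x^\dagger,x_n)\le a_k+\delta_k$ on $W_k$. Hence $a_k\to0$ and $x_n\to x^\dagger$. ∎

We write $\gamma_j$ for the sequence $(\gamma_{n,j})_n$. If $C=E$ and $A=0$, then $z_n=y_n=x_n$.

**Lemma 3.6.** *Suppose that, in some space $E$, we have $x_n\to x^\dagger$ whenever $C=E$, $A=0$ and each $T_j$ is $0$ or $I$. Then (H) holds. Moreover, for each $j$ the sequence $g=\gamma_j$ satisfies (N), and the numbers*
$$\xi_0=0,\qquad\xi_{n+1}=(1-\alpha_n-g_n)\xi_n+\alpha_n\tag{3.5}$$
*tend to zero.*

*Proof.* The argument for (H) is Halpern's. If all $T_j=I$ and $v=0\ne x_0$, then $x_{n+1}=(1-\alpha_n)x_n$, which forces $\sum\alpha_n=\infty$. If all $T_j=0$ and $v\neq0$, then $Jx_{n+1}=\alpha_nJv+\beta_nJx_n$, which forces $\alpha_n\to0$.

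Now take $T_j=0$, all other mappings equal to $I$, and $x_0=0\ne v$. Then $x_n=\xi_nv$, so $\xi_n\to0$. Since $1-t\ge e^{-t/a}$ for $0\le t\le1-a$, every interval $Q$ satisfies
$$\xi_{1+\max Q}\ge\alpha(Q)\exp\big(-(\alpha(Q)+g(Q))/a\big).$$
If (N) failed, there would be intervals tending to infinity with $g(Q)$ bounded and $\alpha(Q)$ bounded below. After shortening them, we could also assume $\alpha(Q)\le2$. This contradicts $\xi_n\to0$. ∎

The next lemma shows that, in $L_p$, the means of a unit vector and of its dual vector can be varied independently. Let $\zeta_0,\zeta_1,\dots$ be independent standard Gaussian variables on $[0,1]$, and let $P$ be the orthogonal projection of $L_2$ onto their closed span. For $k\in\mathbb N$ and $0\le t<1$, put
$$G_{k+t}=\cos(\pi t/2)\,\zeta_k+\sin(\pi t/2)\,\zeta_{k+1}.$$
The $G_s$, $s\geq0$, are pairwise distinct standard Gaussian variables.

**Lemma 3.7.** *Let $E=L_p[0,1]$, $1<p<2$, and $q=p/(p-1)$. There are $\delta_0\in(0,1/2)$, $b_0>0$ and a Lipschitz mapping $U:[0,\delta_0]^2\times[0,\infty)\to L_q[0,1]$ such that $U=U(\eta,\theta,s)$ is a polynomial in $G_s$ and*
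$$\|U\|=1,\qquad\int U=\eta,\qquad\int J^{-1}U=\theta,\qquad PU=bG_s\ \text{ for some }b\ge b_0 .$$

*Proof.* Let $\nu$ be the standard Gaussian measure and $m_r=\int|t|^r\,d\nu$. On the polynomials of degree at most two, define
$$\Phi(\psi)=\Big(\int|\psi|^q\,d\nu,\ \int\psi\,d\nu,\ \int|\psi|^{q-2}\psi\,d\nu\Big).$$
Since $q>2$, dominated convergence shows that $\Phi$ is $C^1$. For $\psi_0(t)=ct$ with $c=m_q^{-1/q}$, we have $\Phi(\psi_0)=(1,0,0)$. As $m_q=(q-1)m_{q-2}$, the derivatives at $\psi_0$ in the directions $t$, $1$ and $t^2-1$ are
$$(qc^{q-1}m_q,0,0),\quad(0,1,(q-1)c^{q-2}m_{q-2}),\quad(0,0,(q-1)(q-2)c^{q-2}m_{q-2}).$$
These vectors are independent. By the inverse function theorem, $\psi_{\eta,\theta}=\Phi^{-1}(1,\eta,\theta)$ is defined and Lipschitz near $(0,0)$, with linear coefficient at least $c/2$.

Put $U(\eta,\theta,s)=\psi_{\eta,\theta}(G_s)$. The curve $G_s$ is bounded and Lipschitz in $L_{2q}$, so $U$ is Lipschitz. The stated identities follow from $J^{-1}U=|U|^{q-2}U$ and $P\mathbf 1=P(G_s^2)=0$. ∎

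**Theorem 3.8.** *Assume A5 and fix $p\in(1,2)$. The following are equivalent.*

(a) *Condition (H) holds and $\gamma_j$ satisfies (G) for every $j\ge1$.*

(b) *The weights are universal for every 2-uniformly convex, uniformly smooth Banach space.*

(c) *For $E=C=L_p[0,1]$ and $A=0$, Algorithm 3.1 converges strongly to $\Pi_\Omega v$ for all $x_0,v$ and every family satisfying A3 and A4 that consists of at most two distinct continuous mappings.*

*The implication* (a)$\Rightarrow$(b) *does not require $\Gamma_n\ge a$.*

*Proof.* Clearly (b) implies (c).

**(a)$\Rightarrow$(b).** Put $F_0=VI(C,A)$ and $F_j=F(T_j)$. Let $B$ be a closed ball containing $\{x_n\}$, and fix $\eta>0$. The set
$$\{x\in B:\langle x-x^\dagger,Jv-Jx^\dagger\rangle\ge\eta\}$$
is weakly compact, and it is disjoint from $\Omega$ by Lemma 2.1. Each of its points can be strictly separated from some $F_j$. It is therefore covered by finitely many sets $\{\Lambda>2\}$, where $\Lambda$ is continuous and affine and $\Lambda\le0$ on some $F_j$. By Lemma 3.5, it suffices to show that $\{n:\Lambda(x_n)>2\}$ is negligible for each such pair $(\Lambda,j)$.

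Let $j=0$. By Lemma 3.4, there is $\delta>0$ such that $D_n\ge\delta$ for all large $n$ with $\Lambda(x_n)>2$. By (3.3), the number of these $n$ in $W_k$ is bounded. Their $\alpha$-mass is thus $O(\bar\alpha_k)$.

Let $j\ge1$. There is $\delta>0$ such that
$$\Lambda(x_n)>1\quad\Longrightarrow\quad\|x_n-z_n\|^2+\|T_jz_n-z_n\|^2\ge\delta,$$
since otherwise $T_j$ would have an asymptotic fixed point with $\Lambda\ge1$. Put $f_n=\min\{1,(\Lambda(x_n)-1)_+\}$. Then
$$(f_{n+1}-f_n)^2\le3\operatorname{Lip}(\Lambda)^2D_n,\qquad\delta\gamma_{n,j}f_n^2\le2D_n.$$
So $f$ has bounded $\gamma_j$-energy, and Lemma 3.3(i) applies.

**(c)$\Rightarrow$(a).** Lemma 3.6 gives (H). Suppose that $g=\gamma_{j_0}$ violates (G). By the same lemma, $g$ satisfies (N), and the numbers $\xi_n\in[0,1]$ in (3.5) tend to zero. Take $f$ from Lemma 3.3(ii), with $e_n\le2$ given by (3.2). We construct an orbit first and the mappings afterwards.

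Let $0<\kappa\le\min\{\delta_0/2,\,1/6,\,(16q)^{-1/2}\}$, to be fixed in Step 2. The estimates in Steps 1 and 2 hold for all large $n$. The threshold may depend on $\kappa$, but the constants $M_1,M_2$ depend only on $q$, $a$ and the mapping $U$.

*Step 1: the norms.* Put
$$\epsilon_n=\sup_{i\ge n}(\xi_i+\alpha_i)^{1/4},\qquad\theta_n=\epsilon_n+\kappa f_n,\qquad s_n=\log(n+1),$$
$$\ell_n=\kappa e_n+(\epsilon_n-\epsilon_{n+1})+(n+1)^{-3/2}.$$
Then $\epsilon_n\downarrow0$ and $\sup_k\ell(W_k)<\infty$. From some index $N_0$ on,
$$\theta_n\le\delta_0,\qquad\alpha_n+\ell_n\le3\kappa,\qquad(\theta_{n+1}-\theta_n)^2+(s_{n+1}-s_n)^2\le2\kappa\ell_n.\tag{3.6}$$
Define
$$r_{N_0}=0,\qquad r_{n+1}=(1-\alpha_n-\ell_n)r_n+\tfrac12\alpha_n\theta_n,\qquad R_n=r_n+\epsilon_n^2\xi_n .$$
Then $0\le r_n\le1/2$. The products of $1-\alpha_n-\ell_n$ over two consecutive epochs are bounded away from zero. Hence there is $c_0>0$ such that, for large $k$,
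$$r_n\ge c_0\sum_{i\in W_k}\alpha_i\theta_i\qquad(n\in W_{k+1}).$$
It follows that $r_n\ge c_0\epsilon_n/2$ and, by the choice of $f$,
$$\limsup_nR_n>0.\tag{3.7}$$

Put $\eta_n=\xi_n/R_n$, $\omega_n=\alpha_n/R_n$ and $\rho_n=R_{n+1}/R_n-1$. Then
$$\eta_n+\omega_n=O(\epsilon_n^3),\qquad\alpha_n\le\omega_n,\qquad\tfrac12\le r_n/R_n\le1.\tag{3.8}$$
The recursions for $r_n$ and $\xi_n$ give
$$\rho_n=-\alpha_n-\ell_n\frac{r_n}{R_n}+\Big(\frac{\theta_n}2+\epsilon_n^2\Big)\omega_n-\epsilon_n^2g_n\eta_n-(\epsilon_n^2-\epsilon_{n+1}^2)\frac{\xi_{n+1}}{R_n}.$$
Since $\xi_{n+1}/R_n\le\eta_n+\omega_n\le1$ and $\theta_n\ge\epsilon_n$, we obtain
$$|\rho_n|\le2(\ell_n+\omega_n+g_n\eta_n),\tag{3.9}$$
$$\rho_n+\alpha_n-\theta_n\omega_n\le-\tfrac12\ell_n-\tfrac14\epsilon_n\omega_n-\epsilon_n^2g_n\eta_n.\tag{3.10}$$
Also, $\eta_{n+1}-\eta_n=(\xi_{n+1}-\xi_n)/R_n-\eta_{n+1}\rho_n$, so
$$|\eta_{n+1}-\eta_n|\le\omega_n+g_n\eta_n+|\rho_n|.\tag{3.11}$$

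*Step 2: the orbit.* Let $U_n=U(\eta_n,\theta_n,s_n)$, $X_n=J^{-1}U_n$ and $u_n=R_nU_n$. Define $\lambda_n>0$ and $w_n,h_n\in L_q$ by
$$\lambda_n=128q\eta_n^2+\kappa^2f_n^2,\qquad w_n=2\eta_n(\mathbf 1-\theta_nU_n)+\lambda_nU_n,$$
$$\Gamma_nh_n=(1+\rho_n)U_{n+1}-(1-\alpha_n)U_n-\omega_n\mathbf 1+g_nw_n .$$
The last definition is equivalent to
$$u_{n+1}=\alpha_n\mathbf 1+\beta_nu_n+(\Gamma_n-g_n)(u_n+R_nh_n)+g_n\big(u_n+R_n(h_n-w_n)\big).\tag{3.12}$$

We have $\int w_n\ge\eta_n$, so (3.5) gives
$$\Gamma_n\int h_n=g_n\Big(\int w_n-\eta_n\Big)\ge0.\tag{3.13}$$
Since $\|w_n\|\le4\eta_n+\lambda_n$ and $\lambda_n\le1/(8q)$, we also have
$$\langle X_n,w_n\rangle=\lambda_n,\qquad q\|w_n\|^2\le\lambda_n/2,\qquad g_n\lambda_n\le128q\,g_n\eta_n^2+\kappa\ell_n.\tag{3.14}$$

Next, $\langle X_n,U_{n+1}\rangle\le1$ and the triangle inequality yield
$$\langle X_n,\Gamma_nh_n\rangle\le\rho_n+\alpha_n-\theta_n\omega_n+g_n\lambda_n,$$
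$$\|\Gamma_nh_n\|\le|\rho_n|+\|U_{n+1}-U_n\|+2\omega_n+4g_n\eta_n+g_n\lambda_n .$$
The Lipschitz property of $U$, together with (3.6), (3.9), (3.11) and (3.14), shows that
$$\|\Gamma_nh_n\|^2\le M_1(\kappa\ell_n+\omega_n^2+g_n\eta_n^2).$$
Using (3.10) and $\Gamma_n\ge a$, we conclude that
$$\begin{aligned}\Gamma_n\big(\langle X_n,h_n\rangle+q\|h_n\|^2\big)\le{}&-\big(\tfrac12-M_2\kappa\big)\ell_n-\omega_n\big(\tfrac14\epsilon_n-M_2\omega_n\big)\\&-g_n\eta_n\big(\epsilon_n^2-M_2\eta_n\big).\end{aligned}$$
Fix $\kappa<1/(2M_2)$. By (3.8), the right side is negative for large $n$. Lemma 2.3 and (3.14) now give
$$\|U_n+h_n\|<1,\qquad\|U_n+h_n-w_n\|^2<1-\lambda_n.\tag{3.15}$$

Choose $N$ so that all of the above holds for $n\ge N$. For $n=N-1,\dots,0$, define $u_n$ instead by
$$u_{n+1}=\alpha_n\mathbf 1+\beta_nu_n+(\Gamma_n-g_n)\Big(\int u_n\Big)_+\mathbf 1.\tag{3.16}$$
This equation is solvable. It determines the mean-zero part of $u_n$ by division by $\beta_n$, and the mean through the bijection $t\mapsto\beta_nt+(\Gamma_n-g_n)t_+$ of $\mathbb R$.

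For $n\ge N$, $Pu_n$ is a positive multiple of $G_{s_n}$. For $n<N$, $Pu_n=Pu_N/(\beta_n\cdots\beta_{N-1})$. Hence all the $u_n$ are distinct and nonconstant.

Every weak cluster point of $\{u_n\}$ or of $\{J^{-1}u_n\}$ is measurable with respect to $\sigma(\zeta_i:i\ge k)$ for all $k$. By Kolmogorov's zero-one law, it is constant. Since $\|Pu_n\|_2\ge b_0R_n$ for $n\ge N$, the only possible norm cluster point of $\{u_n\}$ is $0$.

*Step 3: the mappings.* By the preceding paragraph, we can choose pairwise disjoint closed balls $V_n\subset L_q$ centred at $u_n$, $n\ge N$, whose radii tend to zero and which avoid $u_0,\dots,u_{N-1}$. By (3.15) and $|\int u_n|<\|u_n\|$, we can take them so small that, for some $\delta_n'>0$ and all $u\in V_n$,
$$\max\Big\{\|u+R_nh_n\|,\Big|\int u\Big|\Big\}\le\|u\|-\delta_n',\qquad\|u+R_n(h_n-w_n)\|^2\le\|u\|^2-\lambda_nR_n^2.\tag{3.17}$$
In particular, no ball contains a constant function.

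Take continuous functions $\chi_n:L_q\to[0,1]$ that vanish outside $V_n$ and satisfy $\chi_n(u_n)=1$. Define
$$\tilde Su=\Big(1-\sum_n\chi_n(u)\Big)\Big(\int u\Big)_+\mathbf 1+\sum_n\chi_n(u)(u+R_nh_n),$$
$$\tilde Tu=\sum_n\chi_n(u)\big(u+R_n(h_n-w_n)\big),$$
and put $S=J^{-1}\tilde SJ$ and $T=J^{-1}\tilde TJ$. By (3.13) and (3.17),
$$\|Sx\|\le\|x\|,\qquad\|Tx\|\le\|x\|,\qquad\int JSx\ge\int Jx.\tag{3.18}$$
Both mappings are continuous away from $0$, where the family of balls is locally finite. They are continuous at $0$ by (3.18).

The mapping $S$ fixes $c\mathbf 1$ for every $c\ge0$, and $T0=0$. Since $\phi(c\mathbf 1,x)=c^2-2c\int Jx+\|x\|^2$, (3.18) gives
$$\phi(c\mathbf 1,Sx)\le\phi(c\mathbf 1,x)\quad(c\ge0),\qquad\phi(0,Tx)\le\phi(0,x).$$

We claim that there are no other asymptotic fixed points. Let $x^i\rightharpoonup\bar x$ and $x^i-Sx^i\to0$ (respectively, $x^i-Tx^i\to0$). By (3.17), each ball contains $Jx^i$ for only finitely many $i$.

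If infinitely many $Jx^i$ lie outside all the balls, then $\bar x$ is a weak limit of nonnegative constants $Sx^i$ (respectively, of $Tx^i=0$), as required. Otherwise $Jx^i\in V_{n_i}$ with $n_i\to\infty$, and $x^i-J^{-1}u_{n_i}\to0$. Then $\bar x=c\mathbf 1$ with
$$c=\lim_iR_{n_i}\theta_{n_i}\ge0.$$
In the case of $T$, (3.17) also forces $\lambda_{n_i}R_{n_i}^2\to0$. Hence $f_{n_i}R_{n_i}\to0$ and $c=0$. This proves the claim.

Thus $S$ and $T$ are continuous and relatively nonexpansive, and $F(S)\cap F(T)=\{0\}$. Take $T_{j_0}=T$, $T_j=S$ for $j\ne j_0$, $v=\mathbf 1$ and $x_0=J^{-1}u_0$. By (3.16) and (3.12), Algorithm 3.1 generates $x_n=J^{-1}u_n$. Here $x^\dagger=0$, but $\limsup\|x_n\|>0$ by (3.7). This contradicts (c). ∎

The next theorem shows that $L_p[0,1]$ cannot be replaced in (c) by $\ell_p$ or by a Hilbert space.

**Theorem 3.9.** *Assume A5, and suppose that $\liminf_n\gamma_{n,j}>0$ for every $j\ge2$. Let $E$ satisfy A1, and let $J_p$ be weakly sequentially continuous for some $p\in(1,2]$, as it is in $\ell_p$ and in Hilbert spaces. Then the weights are universal for $E$ if and only if (H) holds and $\gamma_1$ satisfies (N).*

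*Proof.* Necessity is Lemma 3.6. For sufficiency, put $g=\gamma_1$. Let $\{u_l\}$ be dense in the intersection of $\Omega$ with the closed span of $x^\dagger$ and the $x_n$. By (3.3), there are $\lambda_l>0$ such that
$$\tilde D_n=D_n+\sum_l\lambda_l|\phi(u_l,x_{n+1})-\phi(u_l,x_n)|$$
satisfies $\tilde D(W_k)\le M$ for some $M$ and all $k$.

Let $Q_n$ be the shortest interval starting at $n$ with $g(Q_n)\ge1$. It exists by (N). Moreover $g(Q_n)\le2$, so (N) gives $\alpha(Q_n)\to0$. For large $k$ and $n\in W_k$, we thus have $Q_n\subset W_k\cup W_{k+1}$. If the set $\{n\in W_k:m\in Q_n\}$ is nonempty, it lies in $Q_{n'}$, where $n'$ is its least element. Exchanging the order of summation gives
$$\sum_{n\in W_k}\alpha_n\tilde D(Q_n)\le2M\max_{n\in W_k}\alpha(Q_n)\to0 .$$

Suppose that some $Z_\eta$ is not negligible. Then there are $n_i\in Z_\eta$ with $n_i\to\infty$ and $\tilde D(Q_{n_i})\to0$. Since $g(Q_{n_i})\ge1$, there are $m_i\in Q_{n_i}$ with $T_1z_{m_i}-z_{m_i}\to0$. Pass to a subsequence along which $x_{n_i}\rightharpoonup w$, $x_{m_i}\rightharpoonup w'$ and both sequences of norms converge. As $D_{n_i},D_{m_i}\to0$, Lemma 3.4 and A3 give
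$$w\in VI(C,A)\cap\bigcap_{j\ge2}F(T_j),\qquad w'\in\Omega .$$

By the definition of $\tilde D$ and the density of $\{u_l\}$,
$$\phi(w',x_{n_i})-\phi(w',x_{m_i})\to0.\tag{3.19}$$
By (2.3) and Lemma 3.4, for $n\geq n_0$,
$$\phi(w,x_{n+1})\le\phi(w,x_n)+\alpha_n\phi(w,v)+g_n[\phi(w,T_1z_n)-\phi(w,z_n)].$$
The function $\phi(w,\cdot)$ is bounded and uniformly continuous on bounded sets. So for each $\epsilon>0$, the bracket is at most $\epsilon+M_\epsilon\|T_1z_n-z_n\|^2$ for some constant $M_\epsilon$. Summing over $n_i\le n<m_i$, and letting $i\to\infty$ and then $\epsilon\to0$, we get
$$\limsup_i\,[\phi(w,x_{m_i})-\phi(w,x_{n_i})]\le0.\tag{3.20}$$

Consider the smooth, strictly convex space $E\oplus_p\mathbb R$, with duality mapping $\tilde J$ and functional $\tilde\phi$. Choose $t,t'\ge0$ so that $X=(w,t)$ and $X'=(w',t')$ have norms $\lim\|x_{n_i}\|$ and $\lim\|x_{m_i}\|$. We have $\tilde JX=\|X\|^{2-p}(J_pw,t^{p-1})$, and similarly for $X'$. Weak continuity of $J_p$ therefore gives, for every $u\in E$,
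$$\phi(u,x_{n_i})\to\tilde\phi((u,0),X),\qquad\phi(u,x_{m_i})\to\tilde\phi((u,0),X').$$
Let $\sigma$ be the last coordinate of $\tilde JX'-\tilde JX$. By (2.1), relations (3.19) and (3.20) become
$$\tilde\phi(X',X)-2t'\sigma=0,\qquad\tilde\phi(X,X')+2t\sigma\le0 .$$
If $X\ne X'$, the first gives $\sigma>0$ and the second gives $\sigma<0$. Hence $w=w'\in\Omega$. But $\langle w-x^\dagger,Jv-Jx^\dagger\rangle\ge\eta$, contrary to Lemma 2.1. Lemma 3.5 completes the proof. ∎

## 4. APPLICATIONS

The theorems cover the three problems considered in [20]. For constrained minimization, $A$ is the Lipschitz gradient of a convex function. For convex feasibility, $T_j=\Pi_{C_j}$. For equilibrium problems, the $T_j$ are the relatively nonexpansive resolvents of [22]. We now work out the criterion for concrete weights, assuming A5 and (H) throughout.

### 4.1. Vanishing weights

**Proposition 4.1.** *A sequence $g$ satisfies (G) if $\mathbb N$ can be partitioned into consecutive intervals $Q_i$ with*
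$$|Q_i|\,\alpha(Q_i)\to0,\qquad\alpha(Q_i)/g(Q_i)\to0 .$$
*In particular, $\alpha_n/g_n\to0$ implies (G).*

*Proof.* Fix $K$ and $0<\epsilon<1/(2K)$. Let $I$ be a $K$-gap, with integer $d$, in an epoch so late that both displayed quantities are at most $\epsilon$ for all blocks meeting $I$. At most two of these blocks are not contained in $I^d$, and such a block has more than $d$ elements. Hence
$$\alpha(I)\le\epsilon g(I^d)+2\epsilon/d\le2\epsilon K\alpha(I),$$
which is impossible. So late epochs contain no $K$-gaps. ∎

### 4.2. A rarely evaluated mapping

**Corollary 4.2.** *Let $\alpha_n\asymp(n+1)^{-s}$ with $0<s\le1$, and let $\liminf_n\gamma_{n,j}>0$ for $j\ge2$. Let $\gamma_{n,1}$ equal a positive constant at the times $t_i=\lfloor i^r\rfloor$, where $r\ge1$, and vanish otherwise. For $1<p<2$, the weights are*

(i) *universal for $L_p[0,1]$ if and only if $r(2-s)<2$;*

(ii) *universal for $\ell_p$, or for a nonzero Hilbert space, if and only if $r(1-s)<1$.*

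*Proof.* For $Q_i=[t_i,t_{i+1})$, we have $|Q_i|\asymp i^{r-1}$ and $\alpha(Q_i)\asymp i^{r(1-s)-1}$. Condition (N) for $\gamma_1$ is equivalent to $\alpha(Q_i)\to0$, so (ii) follows from Theorem 3.9. If $r(2-s)<2$, Proposition 4.1 and Theorem 3.8 give universality for $L_p[0,1]$.

Suppose $r(2-s)\ge2$, and let $m=\min W_k$ be large. Then $\alpha_n\asymp m^{-s}$ on $W_k$ and $|W_k|\asymp m^s$. For a small fixed $c>0$ and $d=\lfloor cm^{s/2}\rfloor$, consecutive times $t_i\ge m/2$ are more than $10d$ apart.

Cut $W_k$ into intervals $I$ of length $d$, discarding a remainder. Each $t_i$ belongs to $I^d$ for at most three of them, so at least half have $\gamma_1(I^d)=0$. Since $d\,\alpha(I)\asymp1$, these are $K$-gaps for a fixed $K$, and their total $\alpha$-mass is bounded below. Thus (G) fails, and Theorem 3.8 gives (i). ∎

### 4.3. One random mapping per iteration

**Corollary 4.3.** *Let $\alpha_n,\beta_n,\Gamma_n$ be deterministic, with $\alpha_n$ nonincreasing. Let $j_0,j_1,\dots$ be independent, with $\mathbb P(j_n=j)=\pi_j>0$ for every $j\geq1$. Put $\gamma_{n,j}=\Gamma_n$ if $j=j_n$, and $\gamma_{n,j}=0$ otherwise. If $\alpha_n\log n\to0$, then almost surely the weights are universal for every space satisfying A1. Otherwise, almost surely they are universal for none.*

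The condition $\alpha_n\log n\to0$ is familiar from stochastic approximation [4].

*Proof.* Assume $\alpha_n\log n\to0$, and fix $j$ and an integer $m\ge1$. Let $Y_n$ be the indicator of the event $j\notin\{j_n,\dots,j_{n+m-1}\}$. Hoeffding's inequality, applied to each residue class modulo $m$, gives
$$\mathbb P\Big(\sum_{n\in W_k}\alpha_n(Y_n-\mathbb EY_n)>\epsilon\Big)\le m\exp\Big(-\frac{\epsilon^2}{m^2\bar\alpha_k}\Big).$$
This is summable in $k$, because $\bar\alpha_k\le\alpha_k=o(1/\log k)$. Hence, almost surely,
$$\limsup_k\sum_{n\in W_k}\alpha_nY_n\le(1-\pi_j)^m.$$

Cover $B_k$ as in (3.1), with $g=\gamma_j$. At most $4Km$ of the gaps have $d_i<m$, and $\bigcup_iI_i^{d_i}$ contains at most $4K/a$ times with $j_n=j$. So $Y_n=1$ for all but $4Km^2+4Km/a$ points of $B_k$. It follows that $\limsup_k\alpha(B_k)\le(1-\pi_j)^m$ for every $K$. Letting $m\to\infty$ proves (G), and Theorem 3.8 applies.

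Conversely, suppose $\alpha_N\log N\ge c>0$ for infinitely many $N$. Choose $c'>0$ so that $m_N=\lfloor c'\log N\rfloor$ satisfies $(1-\pi_1)^{m_N}\ge N^{-1/2}$. For large $N$, the probability that $[N/2,N]$ contains no run of $m_N$ times avoiding the index $1$ is at most $\exp(-\sqrt N/(3m_N))$. By the Borel–Cantelli lemma, such runs almost surely exist for all large $N$. Infinitely many of them have $\alpha$-mass at least $cc'/2$. So $\gamma_1$ violates (N), and Lemma 3.6 applies. ∎

## 5. CONCLUSION

For nondegenerate weights, the conclusion of [20, Theorem 3.4] holds for all problems satisfying A1–A4 exactly when (H) holds and each $\gamma_j$ satisfies (G). Any single space $L_p[0,1]$, $1<p<2$, detects every failure of this criterion. In Hilbert spaces and in $\ell_p$, $1<p<2$, the weaker condition (N) is exact when all but one of the sequences $\gamma_j$ have positive lower limit. We have not determined the exact criterion for arbitrary arrays in those spaces, or for weights that violate A5.
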